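\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\IC}{\mathbb{IC}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hh}{\widehat H}
\newcommand{\Se}{\Sigma_\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{A Short Proof of Consistency for Robust Factor Analysis\\ with Group Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the large-dimensional elliptical factor model with grouped loadings. He, Ma, Wang and Wang showed that hierarchical clustering of robust loading estimates, combined with an information criterion, recovers the groups, their number and the oracle loading estimator. We give a short, self-contained proof. One Gaussian integration by parts controls the initial estimator. The criterion is handled by the identity of Pythagoras, because every grouped estimator is an orthogonal projection of the same least squares estimator. The argument needs fewer assumptions than the original and covers the multivariate $t_3$ distribution. It also gives the convergence rate of the oracle estimator. The original proof of that rate uses a moment condition missing from its statement, and we show by example that the condition cannot simply be dropped.
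\end{abstract}

\section{Introduction}

Factor models summarize a large panel of time series by a few latent variables. They are usually fitted by principal component analysis, whose classical theory requires at least four moments \citep{BN,Bai}. For heavy-tailed elliptical data, the sample covariance matrix can be replaced by the spatial Kendall's tau matrix \citep{CM,HL,FLW}. On this basis \citet{HKYZ} developed a robust two-step (RTS) estimator of loadings and factors, together with convergence rates free of moment conditions.

The number of parameters falls sharply when many units share a loading vector. \citet{TT} studied known constraints of this kind. Unknown groups can be learned by agglomerative hierarchical clustering (AHC) and an information criterion, as was done by \citet{Chen} for panel regressions and by \citet{TW} for factor models. \citet{HMWW}, HMWW hereafter, combined that procedure with the RTS estimator. Their three theorems concern the recovery of the groups when their number is known, the rate of the oracle estimator, and the consistency of the whole procedure when the number is unknown. The last is their main theorem, and we know of no other proof of it. Among later works, \citet{HLPW} start from penalized principal components and assume that errors and factors are independent. \citet{CHJX} treat matrix time series with exponential-type tails, and their theory takes the numbers of groups as given.

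The proofs of HMWW rest on five auxiliary lemmas and on three theorems and several lemmas of \citet{HKYZ}. Underestimation of the group number is excluded through an expansion into eight terms. Overestimation is excluded by a separate comparison of the residuals at the estimated and the true factors.

Our aim is a simpler proof of all three theorems, using no result of either paper. Firstly, we treat the error in the Kendall's tau matrix as a single U-statistic. Its mean is $O(1/N)$, essentially because the derivative of $z\mapsto z/\|z\|^2$ is $\|z\|^{-2}$ times a reflection. Secondly, we write every grouped estimator as $\Pi\check\Lambda$, where $\check\Lambda$ is the unrestricted least squares estimator and $\Pi$ averages within clusters. The loss of fit caused by grouping is then comparable to $\|\check\Lambda-\Pi\check\Lambda\|_F^2$. One estimate for $\check\Lambda$ settles underestimation, overestimation and the oracle rate, and the estimated factors are never compared with the true ones. Finally, the tails enter through a single scalar, which shows that moments of order $8/3$ are enough.

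The individual devices are classical. The reduction of the Kendall kernel to Gaussian vectors appears in \citet{HL} and \citet{HKYZ}, and our use of the eigenvector equation follows \citet{BN} and \citet{HKYZ}. The variance bound for U-statistics goes back to \citet{Hoef}, and the integration by parts is that of \citet{Stein}. Group averaging is routinely viewed as a projection, for instance by \citet{CHJX}. The passage from a uniform loading error to correct clustering is the same as in HMWW.

Section~\ref{sec:model} recalls the model and the estimators, Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} concludes. Appendix~\ref{app:A} states three lemmas, Appendix~\ref{app:B} derives the results from them, and Appendix~\ref{app:C} proves the lemmas and verifies the example.

We close the section with notation. Limits are taken as $N,T\to\infty$, and ``w.h.p.'' means with probability tending to one. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\mu_j(\cdot)$ for the $j$-th largest eigenvalue. For matrices, $O_p$ and $o_p$ refer to the spectral norm, which is equivalent to the Frobenius norm when the number of columns is fixed. The positive constants $c,C$ may change from line to line. A matrix is \emph{well conditioned} if w.h.p.\ its singular values lie in a fixed interval $[c,C]$. Throughout,
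\[
r=T^{-1/2}+N^{-1}.
\]

\section{Models and Methodology}\label{sec:model}

\subsection{Model Setup}

The model and the procedure are those of HMWW. We observe $Y=(y_1,\dots,y_T)^\top$, where
\[
y_t=\Lambda f_t+\epsilon_t\in\mathbb R^N,\qquad \Lambda=(\lambda_1,\dots,\lambda_N)^\top\in\mathbb R^{N\times m},
\]
and the number of factors $m$ is fixed and given. The units are partitioned into groups $\G_1,\dots,\G_{K_0}$, and $\lambda_i=\lambda_{\G,k}$ for $i\in\G_k$. Set
\[
\widehat K_y=\binom T2^{-1}\sum_{t<s}\frac{(y_t-y_s)(y_t-y_s)^\top}{\|y_t-y_s\|^2},\qquad
M=\binom T2^{-1}\sum_{t<s}\frac{(f_t-f_s)(f_t-f_s)^\top}{\|y_t-y_s\|^2}.
\]
Let the columns of $U$ be $m$ leading orthonormal eigenvectors of the Kendall's tau matrix $\widehat K_y$, so that $\widehat K_yU=U\widehat V$ with $\widehat V$ diagonal. The RTS estimators and the rotation matrix of HMWW are
\[
\widetilde\Lambda=(\tilde\lambda_1,\dots,\tilde\lambda_N)^\top=\sqrt N\,U,\qquad
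\widetilde F=Y\widetilde\Lambda/N,\qquad
\Hh=M\Lambda^\top\widetilde\Lambda\widehat V^{-1}.
\]

\subsection{A clustering algorithm}

The estimated distances, their targets and the separation of the groups are
\[
\hat\Delta_{ij}=\frac1m\|\tilde\lambda_i-\tilde\lambda_j\|_1,\qquad
\Delta_{ij}=\frac1m\|\Hh^\top(\lambda_i-\lambda_j)\|_1,\qquad
\zeta=\min_{k\ne l}\ \min_{i\in\G_k,\,j\in\G_l}\Delta_{ij},
\]
with $\zeta=\infty$ if $K_0=1$. As $\zeta$ is random, limit conditions on it are meant in probability. The AHC algorithm starts from singletons and repeatedly merges two clusters $\mathcal A,\mathcal B$ with the smallest linkage $\max_{i\in\mathcal A,j\in\mathcal B}\hat\Delta_{ij}$. Let $\widetilde\G(K)$ be the partition reached when $K$ clusters remain.

\subsection{Estimation Procedure}

Regressing each series on $\widetilde F$ gives the unrestricted least squares loadings
\[
\check\Lambda=Y^\top\widetilde F(\widetilde F^\top\widetilde F)^{-1}.
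\]
Let $\Pi_K$ be the orthogonal projection of $\mathbb R^N$ that averages coordinates within the clusters of $\widetilde\G(K)$, and let $\Pi^*$ do the same for the true groups. In matrix form, the grouped estimator (2.7) of HMWW is $\Pi_K\check\Lambda$. Their criterion is
\[
\IC(K)=\log S(K)+K\rho,\qquad S(K)=\frac1{NT}\|Y-\widetilde F(\Pi_K\check\Lambda)^\top\|_F^2,
\]
with a tuning parameter $\rho\in(0,1)$. The estimate $\hat K$ minimizes $\IC$ over $1\le K\le\bar K$. We allow any $\bar K$ with $K_0\le\bar K\le N$. The final estimator and the oracle estimator are
\[
\widehat\Lambda=\Pi_{\hat K}\check\Lambda,\qquad
\widehat\Lambda^*=(\hat\lambda_1^*,\dots,\hat\lambda_N^*)^\top=\Pi^*\check\Lambda .
\]

\section{Asymptotic theory}\label{sec:theory}

We number the assumptions and theorems as HMWW do.

\begin{assumption}\label{a1}
We have $(f_t^\top,\epsilon_t^\top)^\top=\operatorname{diag}(I_m,A)\,\xi_tg_t/\|g_t\|$, where $A$ is a nonrandom $N\times N$ matrix, $g_t\sim\mathcal N(0,I_n)$ with $n=m+N$, and the $\xi_t$ are copies of a variable $\xi>0$ whose law may depend on $N$. All the $\xi_t$ and $g_t$ are independent.
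\end{assumption}

\begin{assumption}\label{a2}
$\max_i\|\lambda_i\|\le C$, and $\Lambda^\top\Lambda/N$ has a positive definite limit.
\end{assumption}

\begin{assumption}\label{a3}
The eigenvalues of $\Se=AA^\top$ lie in a fixed interval $[c_2,c_1]\subset(0,\infty)$.
\end{assumption}

\begin{assumption}\label{a4}
$T^{-1}\sum_tf_tf_t^\top$ converges in probability to a positive definite matrix.
\end{assumption}

\setcounter{assumption}{5}
\begin{assumption}\label{a6}
$N^{-1}\sum_i\E\|T^{-1/2}\sum_tf_t\epsilon_{it}\|^2\le C$.
\end{assumption}

\begin{assumption}\label{a7}
(a) $\min_k|\G_k|\ge\tau_1N$ for a constant $\tau_1>0$.

(b) With $C_{NT}^2=\min\{|\G_1|,\dots,|\G_{K_0}|,T\}$, we have (i) $C_{NT}\,\rho\to\infty$, and (ii) $\rho=o(\zeta^2)$ and $\max\{\sqrt{N/T},N^{-1/4}\}=o(\zeta)$.
\end{assumption}

The condition $P(\xi=0)=0$ is implicit in HMWW, since $\widehat K_y$ is otherwise undefined with positive probability. We have omitted their Assumption~5 on the error covariances, their normalizations of $\xi$ and $\Se$, and their requirement of distinct eigenvalues in Assumption~\ref{a2}. None of these is needed.

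Assumptions~\ref{a4} and~\ref{a6} serve only to bound
\[
\omega=\frac{\sum_t\xi_t^4}{(\sum_t\xi_t^2)^2}\in[1/T,\,1],
\]
the reciprocal of an effective sample size. By Lemma~\ref{lem:omega}, they give $\omega=O_p(1/T)$.

\begin{proposition}\label{p1}
Under Assumptions~\ref{a1}--\ref{a3}, $\Hh$ is well conditioned and
\[
N^{-1}\|\widetilde\Lambda-\Lambda\Hh\|_F^2=O_p(r^2).
\]
\end{proposition}

\begin{remark}
This is the rate in Theorem~3.1 of \citet{HKYZ}, which HMWW quote. We prove it here.
\end{remark}

\begin{proposition}\label{p2}
Let Assumptions~\ref{a1}--\ref{a3} hold and $\omega=o_p(1)$. For any nonrandom orthogonal projections $\Pi$ with $\Pi\Lambda=\Lambda$,
\[
N^{-1}\|\Pi\check\Lambda-\Lambda\Hh\|_F^2=O_p\big(r^2+\omega\rank(\Pi)/N\big).
\]
\end{proposition}

Proposition~\ref{p1} yields the first theorem below. The second and the third come from Proposition~\ref{p2}, with $\Pi=\Pi^*$ and $\Pi=I_N$ respectively.

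\begin{theorem}\label{t1}
Let Assumptions~\ref{a1}--\ref{a3} hold and $\max\{\sqrt{N/T},N^{-1/2}\}=o(\zeta)$. Then
\[
P\big(\widetilde\G(K_0)=\{\G_1,\dots,\G_{K_0}\}\big)\to1 .
\]
\end{theorem}

\begin{theorem}\label{t2}
Let Assumptions~\ref{a1}--\ref{a4}, \ref{a6} and~\ref{a7}(a) hold. Then for each $k$ and $i\in\G_k$,
\[
\min\{|\G_k|N,\,T\}\;\|\hat\lambda_i^*-\Hh^\top\lambda_{\G,k}\|^2=O_p(1).
\]
\end{theorem}

HMWW invoke Assumption~\ref{a6} in their proof of this theorem but leave it out of the statement. Example~\ref{ex} shows that the statement is false if nothing takes its place. We now come to the main theorem.

\begin{theorem}\label{t3}
Let Assumptions~\ref{a1}--\ref{a4}, \ref{a6} and~\ref{a7} hold. Then
\[
\text{(a)}\quad P(\hat K=K_0)\to1,\qquad\qquad\text{(b)}\quad P(\widehat\Lambda=\widehat\Lambda^*)\to1 .
\]
\end{theorem}

The statement in HMWW lists Assumptions 1--6. Assumption~\ref{a7} is the only one that restricts $\rho$. They declare it essential for this result and use it in the proof, so it belongs to their hypotheses too.

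\begin{remark}\label{rem}
By Lemma~\ref{lem:omega}, Assumption~\ref{a6} is equivalent to the fourth moment condition $\E\xi^4=O(N^2)$, and so excludes the $t_3$ distribution. Our proofs use only $\omega=O_p(T^{-1/2})$. By the same lemma, Theorems~\ref{t2} and~\ref{t3} therefore remain true when Assumption~\ref{a6} is weakened to $\E\xi^{8/3}=O(N^{4/3})$. This admits the multivariate $t_\nu$ distribution for every $\nu>8/3$.
\end{remark}

For Theorem~\ref{t2}, the exponent $8/3$ cannot be lowered.

\begin{example}\label{ex}
Let $m=1$, $T=N^2$ and $N$ be even. Take two groups of equal size with loadings $1$ and $-1$. Let $(f_t,\epsilon_t^\top)^\top$ be multivariate $t_\nu$ with identity scatter matrix and $2<\nu<8/3$. Assumptions 1--4 and 7(a) hold, also in the form given by HMWW, and yet $N\max_i|\hat\lambda_i^*-\Hh\lambda_i|\to\infty$ in probability.
\end{example}

\section{Discussion}\label{sec:disc}

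We have derived the theory of the grouped RTS estimator from the means and variances of Kendall-type averages and of the sample second moment matrix. The rest is least squares geometry. The analysis of the criterion uses only that the partitions are nested and that the true one is among them w.h.p., so it applies to other hierarchical methods as well. It also tolerates smaller penalties. Under Assumptions~\ref{a4} and~\ref{a6}, the step \eqref{eq:eta} below needs only $T^{-1}+N^{-2}=o(\rho)$ in place of Assumption~\ref{a7}(b)(i).

Like HMWW, we assume independence over time. Extending the variance bounds to serially dependent data is a natural next step. We have not determined the weakest moment condition for Theorem~\ref{t3}.

\appendix

\section{Auxiliary lemmas}\label{app:A}

Put $L=\Lambda/\sqrt N$, which is well conditioned, and $\Sigma=\Lambda\Lambda^\top+\Se$, which has trace $O(N)$. We normalize the sample second moment matrix by the observed radii:
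\[
\gamma=\frac1{nT}\sum_t\xi_t^2,\qquad W=\frac{Y^\top Y}{NT\gamma},\qquad D=U^\top WU .
\]
Since $\widetilde F=YU/\sqrt N$, the definitions give
\begin{equation}\label{eq:basic}
\widetilde F^\top\widetilde F=T\gamma D,\qquad \check\Lambda=\sqrt N\,WUD^{-1}.
\end{equation}
Assumptions~\ref{a1}--\ref{a3} are in force in the three lemmas.

\begin{lemma}\label{lem:kendall}
$\widehat K_y-\Lambda M\Lambda^\top=O_p(r)$, and $\mu_m(\widehat K_y)\ge c$ w.h.p.
\end{lemma}

\begin{lemma}\label{lem:cov}
$\tr(W-\Sigma/N)=O_p(\sqrt\omega)$, and for any nonrandom orthogonal projections $Q$,
\[
\|Q(W-\Sigma/N)\|_F^2=O_p\big(\omega\tr(Q\Sigma)/N\big).
\]
\end{lemma}

\begin{lemma}\label{lem:omega}
Assumption~\ref{a6} is equivalent to $\E\xi^4=O(N^2)$. If Assumption~\ref{a4} holds and $\E\xi^p=O(N^{p/2})$ for some $p\in(2,4]$, then $\omega=O_p(T^{4/p-2})$.
\end{lemma}

Apart from elementary inequalities, we use three textbook facts.
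\begin{itemize}
\item \emph{Weyl's inequality.} Adding a matrix $Z$ changes each ordered singular value of a matrix by at most $\|Z\|$.
\item \emph{The Eckart--Young inequality} \citep{EY}. If $\rank Z\le m$, then $\|Y-Z\|_F^2\ge\sum_{j>m}\mu_j(Y^\top Y)$.
\item \emph{Gaussian integration by parts} \citep{Stein}. If $e\sim\mathcal N(0,\Se)$ and $\phi:\mathbb R^N\to\mathbb R^N$ is smooth and bounded with bounded Jacobian $\phi'$, then $\E[e\,\phi(e)^\top]=\Se\,\E[\phi'(e)]^\top$.
\end{itemize}

\section{Proof of the main results}\label{app:B}

\subsection{Proof of Proposition~\ref{p1}}

By the eigenvector equation, the definition of $\Hh$ and Lemma~\ref{lem:kendall},
\begin{equation}\label{eq:U}
U-L\Hh=(\widehat K_y-\Lambda M\Lambda^\top)\,U\widehat V^{-1}=O_p(r).
\end{equation}
This is the stated rate. It also shows that the singular values of $L\Hh$ tend to one. As $L$ is well conditioned, so is $\Hh$.\hfill$\square$

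\subsection{Proof of Proposition~\ref{p2}}

Lemma~\ref{lem:cov} with $Q=I_N$ and \eqref{eq:U} give
\begin{equation}\label{eq:W}
W=LL^\top+o_p(1),\qquad D=\Hh^\top(L^\top L)^2\Hh+o_p(1).
\end{equation}
Hence $D$ is well conditioned. The matrix $X=\check\Lambda/\sqrt N=WUD^{-1}$ is therefore defined w.h.p., and it satisfies $X=O_p(1)$ and $U^\top X=I_m$.

Write $\Pi=P_\Lambda+Q$, where $P_\Lambda$ projects onto the column space of $\Lambda$. W.h.p., $P_\Lambda=J(J^\top J)^{-1}J^\top$ with $J=L\Hh=U+O_p(r)$. Thus $P_\Lambda=UU^\top+O_p(r)$, and
\[
P_\Lambda X=U+O_p(r)=L\Hh+O_p(r).
\]
The remaining part $Q$ is a nonrandom orthogonal projection with $Q\Lambda=0$. So $Q\Sigma=Q\Se$ has norm at most $c_1$ and trace at most $c_1\rank(\Pi)$. By Lemma~\ref{lem:cov},
\[
QX=(QW)UD^{-1}=O_p\Big(N^{-1}+\sqrt{\omega\rank(\Pi)/N}\Big).
\]
Adding the last two displays finishes the proof.\hfill$\square$

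\subsection{Proof of Theorem~\ref{t1}}

The case $K_0=1$ is trivial. Otherwise, since $\|x\|_1/m\le\|x\|$ on $\mathbb R^m$, Proposition~\ref{p1} gives
\[
\max_{i,j}|\hat\Delta_{ij}-\Delta_{ij}|\le2\|\widetilde\Lambda-\Lambda\Hh\|_F=O_p(\sqrt N\,r)=o_p(\zeta).
\]
So w.h.p.\ $\hat\Delta_{ij}<\zeta/2$ within groups and $\hat\Delta_{ij}>\zeta/2$ between groups. Suppose that every current cluster lies inside a group, as is true at the start. If there are more than $K_0$ clusters, two of them lie in the same group and have linkage below $\zeta/2$. The next merger therefore stays inside a group. When $K_0$ clusters remain, they must be the groups.\hfill$\square$

\subsection{Proof of Theorem~\ref{t2}}

Lemma~\ref{lem:omega} gives $\omega=O_p(T^{-1/2})$, so $\omega/N=O_p(r^2)$. Each row of $\Pi^*\check\Lambda-\Lambda\Hh$ occurs at least $\tau_1N$ times, and $\rank(\Pi^*)=K_0\le1/\tau_1$. By Proposition~\ref{p2},
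\[
\max_i\|\hat\lambda_i^*-\Hh^\top\lambda_i\|^2\le\frac{\|\Pi^*\check\Lambda-\Lambda\Hh\|_F^2}{\tau_1N}=O_p(r^2).
\]
Finally, $r^2\min\{|\G_k|N,T\}\le4$.\hfill$\square$

\subsection{Proof of Theorem~\ref{t3}}

Again $\omega=O_p(T^{-1/2})$. Proposition~\ref{p2} with $\Pi=I_N$ and Assumption~\ref{a7}(b)(i) give
\begin{equation}\label{eq:eta}
\eta^2:=N^{-1}\|\check\Lambda-\Lambda\Hh\|_F^2=O_p(r^2+\omega)=o_p(\rho).
\end{equation}

We first express the criterion through $d_K=N^{-1/2}\|\check\Lambda-\Pi_K\check\Lambda\|_F$. The columns of $Y-\widetilde F\check\Lambda^\top$ are orthogonal to those of $\widetilde F$, and $\Pi_N=I_N$. By Pythagoras and \eqref{eq:basic},
\[
S(K)=S(N)+\gamma N^{-1}\|(\check\Lambda-\Pi_K\check\Lambda)D^{1/2}\|_F^2 .
\]
Moreover, $c\le S(N)/\gamma\le C$ w.h.p. Indeed, $\tr W=\tr(LL^\top)+\tr(\Se)/N+o_p(1)$ by Lemma~\ref{lem:cov}, so the Eckart--Young and Weyl inequalities and \eqref{eq:W} give
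\[
\tr W\ \ge\ \frac{S(N)}\gamma\ \ge\ \tr W-\sum_{j\le m}\mu_j(W)=\frac{\tr\Se}N+o_p(1).
\]
Since $D$ is well conditioned, we conclude that w.h.p., for all $K$ at once,
\begin{equation}\label{eq:sandwich}
\log(1+c\,d_K^2)\le\log\frac{S(K)}{S(N)}\le C\,d_K^2 .
\end{equation}

All inequalities that follow hold w.h.p., uniformly in $K$. By Theorem~\ref{t1}, $\Pi_{K_0}=\Pi^*$. This projection fixes $\Lambda\Hh$, so $d_{K_0}\le\eta$. For $K>K_0$, \eqref{eq:eta} and \eqref{eq:sandwich} now give
\[
\IC(K)-\IC(K_0)\ge\rho-C\eta^2>0 .
\]

For $K<K_0$, some cluster of $\widetilde\G(K)$ contains two whole groups, and the rows of $\Pi_K\check\Lambda$ take a single value on both. The rows of $\Lambda\Hh$ on these groups take two values at Euclidean distance at least $\zeta$. On one of the two groups, therefore, every row of $\Pi_K\check\Lambda-\Lambda\Hh$ has norm at least $\zeta/2$. By the triangle inequality,
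\[
d_K\ge\sqrt{\tau_1}\,\zeta/2-\eta\ge c\,\zeta,
\]
because $\eta^2=o_p(\rho)$ and $\rho=o_p(\zeta^2)$. Also $\zeta\le2\|\Hh\|\max_i\|\lambda_i\|\le C$, so the left side of \eqref{eq:sandwich} is at least $c\,\zeta^2$. Hence
\[
\IC(K)-\IC(K_0)\ge c\,\zeta^2-C\eta^2-K_0\rho>0 .
\]
Thus w.h.p.\ $\hat K=K_0$ and $\widehat\Lambda=\Pi^*\check\Lambda=\widehat\Lambda^*$.\hfill$\square$

\section{Additional proofs}\label{app:C}

Let $g\sim\mathcal N(0,I_n)$, $(a^\top,e^\top)^\top=\operatorname{diag}(I_m,A)g$ and $z=\Lambda a+e$. Then $a\sim\mathcal N(0,I_m)$ and $e\sim\mathcal N(0,\Se)$ are independent, and $z\sim\mathcal N(0,\Sigma)$. The squared norm of a centered Gaussian vector $x$ is a sum of independent $\chi_1^2$ variables weighted by the eigenvalues of its covariance. Hence, for $q=1,\dots,4$ and $N>8$,
\begin{equation}\label{eq:mom}
\E\|x\|^{2q}\le C(\E\|x\|^2)^q,\qquad \E\|z\|^{-2q}\le\E(c_2\chi_N^2)^{-q}\le CN^{-q}.
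\end{equation}
The first bound is Minkowski's inequality, and the second uses $\E(\chi_N^2)^{-q}=\prod_{j=1}^q(N-2j)^{-1}$.

\subsection{Proof of Lemma~\ref{lem:kendall}}

Put $x_t=\xi_tg_t/\|g_t\|$. The matrices $R=\widehat K_y-\Lambda M\Lambda^\top$ and $NM$ are averages over pairs $t<s$ of terms that depend only on the direction of $x_t-x_s$. This difference is rotation invariant and almost surely nonzero, so its direction is distributed like that of $g$. The terms are therefore distributed as
\[
h_1=\frac{ez^\top+ze^\top-ee^\top}{\|z\|^2}\qquad\text{and}\qquad h_2=\frac{Naa^\top}{\|z\|^2},
\]
respectively. We have $\|h_1\|_F\le2\|e\|/\|z\|+\|e\|^2/\|z\|^2$ and $\|h_2\|_F=N\|a\|^2/\|z\|^2$, so $\E\|h_j\|_F^2\le C$ by \eqref{eq:mom} and the Cauchy--Schwarz inequality. Disjoint pairs give independent terms, and each pair meets a fraction at most $4/T$ of all pairs. Consequently,
\begin{equation}\label{eq:var}
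\E\|R-\E h_1\|_F^2+\E\|NM-\E h_2\|_F^2\le C/T .
\end{equation}

It remains to bound the two means. For $\delta>0$, the map $\phi(z)=z/(\delta+\|z\|^2)$ has Jacobian
\[
\phi'(z)=\frac1{\delta+\|z\|^2}\Big(I_N-\frac{2zz^\top}{\delta+\|z\|^2}\Big),\qquad \|\phi'(z)\|\le\|z\|^{-2}.
\]
Integrate by parts in $e$ with $a$ fixed, and let $\delta\to0$, dominating by $\|e\|/\|z\|$. This gives
\[
\Big\|\E\frac{ez^\top}{\|z\|^2}\Big\|\le c_1\E\|z\|^{-2}\le\frac CN .
\]
For unit vectors $v\in\mathbb R^N$ and $b\in\mathbb R^m$, the Cauchy--Schwarz inequality gives
\[
\E\frac{(v^\top e)^2}{\|z\|^2}\le\big(3c_1^2\,\E\|z\|^{-4}\big)^{1/2}\le\frac CN,\qquad
\E\frac{(b^\top a)^2}{\|z\|^2}\ge\frac{(\E|b^\top a|)^2}{\E\|z\|^2}\ge\frac cN .
\]
Thus $\|\E h_1\|\le C/N$ and $\mu_m(\E h_2)\ge c$. By \eqref{eq:var}, $R=O_p(r)$ and $\widehat K_y=L(\E h_2)L^\top+O_p(r)$. Weyl's inequality then yields $\mu_m(\widehat K_y)\ge c$ w.h.p.\hfill$\square$

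\subsection{Proof of Lemma~\ref{lem:cov}}

The vectors $z_t=\sqrt n\,y_t/\xi_t$ are i.i.d.\ and independent of the radii $\xi_1,\dots,\xi_T$, and
\[
W=\frac1N\sum_tw_tz_tz_t^\top,\qquad w_t=\frac{\xi_t^2}{\sum_s\xi_s^2},\qquad \sum_tw_t=1,\qquad\sum_tw_t^2=\omega .
\]
The product $(\|g_1\|/\sqrt n)\,z_1$ has the law of $z$. Its two factors are independent, and the scalar one has second moment $1$ and fourth moment at least $1$. Hence $\E z_1z_1^\top=\Sigma$, and $\E\|Qz_1\|^4\le\E\|Qz\|^4\le C\{\tr(Q\Sigma)\}^2$ by \eqref{eq:mom}. Write $\E_\xi$ for expectation given the radii. Then $\E_\xi W=\Sigma/N$, and by independence and the Cauchy--Schwarz inequality,
\begin{align*}
\E_\xi\|Q(W-\Sigma/N)\|_F^2&\le\omega N^{-2}\,\E\big[\|Qz_1\|^2\|z_1\|^2\big]\le C\omega\tr(Q\Sigma)/N,\\
\E_\xi\{\tr(W-\Sigma/N)\}^2&\le\omega N^{-2}\,\E\|z_1\|^4\le C\omega .
\end{align*}
The conditional Markov inequality gives both claims.\hfill$\square$

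\subsection{Proof of Lemma~\ref{lem:omega}}

For each $i$, the vectors $f_t\epsilon_{it}$ are i.i.d.\ and symmetric, so their second moments add, whether finite or not. The left side of Assumption~\ref{a6} thus equals
\[
\frac{\E[\|f_1\|^2\|\epsilon_1\|^2]}N=\frac{\E\xi^4}{\E\|g\|^4}\cdot\frac{\E[\|a\|^2\|e\|^2]}N=\frac{\E\xi^4}{n(n+2)}\cdot\frac{m\tr\Se}N ,
\]
which proves the first claim. For the second, $\sum_t\xi_t^4\le(\sum_t\xi_t^p)^{4/p}=O_p(N^2T^{4/p})$. Also $\E_\xi[T^{-1}\sum_t\|f_t\|^2]=m\gamma$, so $T^{-1}\sum_t\|f_t\|^2=O_p(\gamma)$, and Assumption~\ref{a4} forces $1/\gamma=O_p(1)$. Therefore $\omega=\sum_t\xi_t^4/(nT\gamma)^2=O_p(T^{4/p-2})$.\hfill$\square$

\subsection{Verification of Example~\ref{ex}}

Nothing above depends on this subsection. Write $(f_t,\epsilon_t^\top)^\top=\theta_tg_t$, where the $\nu/\theta_t^2\sim\chi_\nu^2$ are independent of the $g_t$. The radius $\theta_t\|g_t\|$ is $O_p(\sqrt N)$ and independent of the direction, and $\E\theta_1^2<\infty$. So the stated assumptions hold.

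Let $\Gamma=Y^\top Y/(NT)$ and $v=N^{-1/2}(1,\dots,1)^\top$. Since $L$ and $v$ are orthonormal, $L^\top y_t=\sqrt{N+1}\,\theta_t\alpha_t$ and $v^\top y_t=\theta_t\beta_t$, with $\alpha_t,\beta_t$ independent standard normal variables. Thus $L^\top\Gamma L\to\E\theta_1^2$ in probability. Also $\|\Gamma\|\le\tr\Gamma=O_p(1)$, and $U=\pm L+O_p(1/N)$ by \eqref{eq:U}. As $\sum_i\lambda_i=0$ and $\Pi^*v=v$, \eqref{eq:basic} gives
\[
\frac1N\sum_i(\hat\lambda_i^*-\Hh\lambda_i)=\frac{v^\top\Gamma U}{U^\top\Gamma U}=\pm\frac{v^\top\Gamma L}{L^\top\Gamma L}+O_p(1/N).
\]
Given all $\theta_t$ and $\alpha_t$, the variable $v^\top\Gamma L=\sqrt{N+1}\,(NT)^{-1}\sum_t\theta_t^2\alpha_t\beta_t$ is centered normal with standard deviation at least $\max_t\theta_t^2|\alpha_t|/(\sqrt N\,T)$. For $x\ge1$,
\[
P(\theta_1^2|\alpha_1|>x)\ge P(|\alpha_1|>1)\,P(\chi_\nu^2<\nu/x)\ge c\,x^{-\nu/2},
\]
so $1/\max_t\theta_t^2|\alpha_t|=O_p(T^{-2/\nu})$. With $T=N^2$ and $\nu<8/3$, we obtain $1/|v^\top\Gamma L|=O_p(N^{5/2-4/\nu})=o_p(N)$. Hence $|\sum_i(\hat\lambda_i^*-\Hh\lambda_i)|\to\infty$ in probability, which implies the claim.\hfill$\square$

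\end{document}
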